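\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Rop}{R^{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[Shannon's lossy coding theorem for networked data]
{Shannon's Lossy Coding Theorem for Networked Data: a Treewidth Criterion and High-Temperature Ising Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\bf Abstract.} We determine the bounded-degree networks on which Shannon's rate--distortion theorem holds for fixed-rate coding of weakly dependent data. If the treewidth is sublinear, it holds for every finite-alphabet Markov random field satisfying Marton's transportation inequality and every bounded neighbourhood distortion. If the treewidth is linear, it fails for a suitable ferromagnetic Ising model with boundedly many spins per vertex, under Hamming distortion, at every sufficiently small inverse temperature $\beta>0$. The optimal rate is then not convex in the distortion, and it exceeds the minimal mutual information by order $\beta^3$. This order is the largest possible at bounded degree. For sparse coloured random graphs, the dividing line is the appearance of the giant component.
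\end{quote}

\section{Introduction}

Let random data $X$ be attached to the $N$ sites of a network known to both encoder and decoder, and let it be required to reproduce $X$ within distortion $D$. A random codebook with law $Q$ needs about $1/Q(B(X,D))$ words, where $B(X,D)$ is the distortion ball around $X$. The lossy asymptotic equipartition property (AEP) gives the exponential rate of this number. In the classical theory, the best rate over all codebooks is Shannon's function $R(D)$, the least mutual information per site compatible with mean distortion $D$. This is so for memoryless sources \cite{Sh59}, for stationary ergodic processes \cite{Be71} and for ergodic lattice fields \cite{YB98}; see \cite{DK02} for the lossy AEP in these settings. Doku-Amponsah \cite{DA16} proposed to carry the theory over to networked data. He formulated a lossy AEP for coloured random graphs, with a neighbourhood distortion and a convex rate given by a minimal relative entropy. The question behind that proposal is whether such a formula gives the true limit of compression on a network.

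We show that the answer is decided by the treewidth. On bounded-degree networks of sublinear treewidth, Shannon's theorem holds for a wide class of weakly dependent Markov sources. On every other sequence of bounded-degree networks it fails inside that class. The counterexample is a ferromagnetic Ising model with one coupling constant and no field, at arbitrarily high temperature, with Hamming distortion. The source has no phase transition, but its optimal codebook has one. The good codewords come in two phases, and on an expander these cannot share the network without an interface of linear size. Thus time sharing, which makes the classical optimal rate convex, is not available. We also find the exact order of the largest possible failure at high temperature.

Shannon's formula is known to fail for non-ergodic sources \cite{GD74}, and information-spectrum formulas cover arbitrary sources \cite{SV96}. The non-ergodic examples are mixtures of macroscopically different sources, whereas ours satisfy Dobrushin's uniqueness condition. For binary Markov fields on bounded-degree graphs, Hajek and Berger \cite{HB87} and Newman \cite{Ne87} determined $R(D)$ below a critical distortion; our examples concern distortions close to $1/2$. Lossless compression of sparse marked graphs is governed by neighbourhood statistics \cite{DeA}. Lossy compression of the edges of a random graph is studied in \cite{BS,WVCB}. The effect of expansion on interfaces is familiar in statistical mechanics as a cause of ensemble inequivalence \cite{BG07}. We know of no earlier failure of the coding theorem for high-temperature Gibbs sources.

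Section~2 states the main results and applies them to coloured random graphs. Section~3 presents the two ingredients, which are a lossy AEP accurate to order $\beta^3$ and a construction of two competing codebooks. Section~4 contains the proofs.

\section{The coding theorem on networks}

\subsection{Main results}
Consider a source $X$ on $N$ sites, with fixed finite source and reproduction alphabets and a distortion $\rho(x,y)\in[0,1]$. Put $B(x,D)=\{y:\rho(x,y)\le D\}$ and
\begin{align*}
R(D)&=\tfrac1N\min\{I(X;Y):\ \E\rho(X,Y)\le D\},\\
\Rop(D)&=\tfrac1N\min\{\log|\mathcal C|:\ \E\min_{y\in\mathcal C}\rho(X,y)\le D\}.
\end{align*}
The function $R$ is convex, and $R\le\Rop$. For a sequence of sources with $N\to\infty$, we say that \emph{Shannon's theorem holds} if, for all $D>0$ and $\eps>0$,
\[
\Rop(D+\eps)\le R(D)+\eps\qquad\text{for all large }N.
\]

Let $K_n$ be graphs on $n$ vertices, where $n$ runs through an infinite set. A \emph{neighbourhood distortion} has the form $\rho=\frac1n\sum_v\rho_v$, where $\rho_v(x,y)\in[0,1]$ depends only on the letters at $v$ and its neighbours. A source with law $P$ is \emph{Markov} on $K_n$ if, given its values on any set of vertices, its restrictions to the components of the remaining graph are independent. It is \emph{concentrated} if it satisfies Marton's inequality \cite{Ma96}
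\begin{equation}\label{T}
\bar d(\mu,P)\le\sqrt{\kappa H(\mu\,\|\,P)/n}\qquad\text{for all laws }\mu,
\end{equation}
with $\kappa$ independent of $n$. Here $H$ is relative entropy, and $\bar d$ is the least expected fraction of disagreements in a coupling.

The \emph{Ising source} on a simple graph $G$ with $N$ vertices has law
\[
P(x)\propto\exp\Big(\beta\sum_{uv\in E(G)}x_ux_v\Big),\qquad x\in\{\pm1\}^N.
\]
We always give it the Hamming distortion $\rho(x,y)=\frac12(1-\ip xy/N)$. Sending exactly those spins that are most often in error shows that
\begin{equation}\label{cont}
\Rop(D)\le\Rop(D+\eps)+(\eps/D+1/N)\log2.
\end{equation}
So for Ising sources, Shannon's theorem says that $\Rop(D)-R(D)\to0$ for each $D>0$.

If $G$ has maximum degree at most $\Delta$ and $\Delta\beta\le\frac12$, then Dobrushin's condition holds. A function that changes by at most $L$ under each spin flip is then sub-Gaussian with variance parameter $O(L^2N)$ \cite{Ku03}. By \cite{BG99}, this implies \eqref{T}.

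A \emph{$k$-thickening} of $K_n$ is a simple graph on $V(K_n)\times\{1,\dots,k\}$ in which $(u,i)$ and $(v,j)$ may be adjacent only if $u=v$ or $uv\in E(K_n)$. Its Ising source is a Markov source on $K_n$ with alphabet $\{\pm1\}^k$. We count its rates per spin, so that $N=kn$.

\begin{theorem}\label{main}
Let the graphs $K_n$ have maximum degree at most $d$.
\begin{itemize}
\item[(i)] If $\tw(K_n)=o(n)$, then Shannon's theorem holds for every concentrated Markov source on $K_n$ and every neighbourhood distortion.
\item[(ii)] Suppose that $\tw(K_n)\ge\tau n$, where $\tau>0$. There are constants $k,c,\beta_0>0$, depending only on $d$ and $\tau$, and $k$-thickenings $G_n$ of $K_n$ with the following property. For every $\beta\in(0,\beta_0)$ and $n\ge n_0(d,\tau,\beta)$, there is an interval $\mathcal D_n\subset(0,\frac12)$ of length at least $c\beta^{3/2}$ on which the Ising source on $G_n$ satisfies
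\[
\Rop(D)\ge R(D)+c\beta^3 .
\]
On this interval $\Rop$ exceeds one of its own chords by $c\beta^3$. Moreover, for all $D_n\in\mathcal D_n$ and all codebook laws $Q_n$,
\[
\P\Big\{-\tfrac1N\log Q_n(B(X,D_n))\ge R(D_n)+c\beta^3\Big\}\longrightarrow1.
\]
\end{itemize}
Consequently, Shannon's theorem holds for all concentrated Markov sources and neighbourhood distortions on $K_n$ if and only if $\tw(K_n)=o(n)$.
\end{theorem}

The exponent $3$ is sharp.

\begin{theorem}\label{sharp}
Let $\beta>0$ and $\Delta\beta\le\frac12$. For the Ising sources on any graphs of maximum degree at most $\Delta$, and every $D\in(0,\frac12)$,
\[
\limsup_{N\to\infty}\big[\Rop(D)-R(D)\big]\le4(\Delta\beta)^3 .
\]
\end{theorem}

\noindent\emph{Remarks.} (1) The disjoint union of $n$ copies of $G_n$ has the same function $R$ as $G_n$, and the same empirical neighbourhood measure at every depth. By (i), it obeys Shannon's theorem. Hence no formula in terms of neighbourhood statistics gives $\Rop$ on all bounded-degree graphs.

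(2) Failure is much easier to arrange if the distortion itself has strong interactions. Take fair bits on a bounded-degree expander, and allow erasures. Charge $1$ at a vertex that is wrong, or whose closed neighbourhood is partly but not wholly erased. Charge a small $\eps$ at every other erased vertex. Then $R(D)\le(1-D/\eps)\log2$ for $D<\eps$. But a word at distortion below $\eps$ is correct at all but $O(\eps n)$ sites, so $\Rop(D)$ is close to $\log 2$. In Theorem~\ref{main}(ii) the distortion has no interactions, and those of the source are arbitrarily weak.

(3) The thickenings in (ii) are specially constructed, and $k$ is large. We do not decide whether Shannon's theorem fails for the Ising source on a random regular graph itself.

\subsection{Application}
{\bf Coloured random graphs.} Give $n$ vertices independent colours from a law $\sigma$ of full support on a finite set. Join vertices of colours $a$ and $b$ independently with probability $\pi(a,b)/n$, where $\pi$ is symmetric, nonnegative and irreducible. Call the graph $K_n$, and let $\varrho$ be the largest eigenvalue of the matrix $(\pi(a,b)\sigma(b))$.

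\begin{corollary}\label{random}
Consider Ising sources on the $k$-thickenings of $K_n$ that have maximum degree at most $\Delta$.
\begin{itemize}
\item[(i)] If $\varrho\le1$, then for fixed $k$, $\Delta$, $0<\beta\le1/(2\Delta)$ and $D>0$, the largest value of $\Rop(D)-R(D)$ among them tends to zero in probability.
\item[(ii)] If $\varrho>1$, there are $k,\Delta,c,\beta_0>0$ such that for each $\beta\in(0,\beta_0)$, with probability tending to one, one of them has $\Rop\ge R+c\beta^3$ on an interval of length $c\beta^{3/2}$.
\end{itemize}
\end{corollary}

\section{Lossy AEP for finitely dependent codebooks}

For a symmetric matrix $M$, let $M^\circ$ be $M$ with its diagonal replaced by zero. A graph is a \emph{dependency graph} for a family of random variables if any two disjoint subfamilies with no edge between them are independent. A law $Q$ on $\{\pm1\}^N$ is \emph{$w$-dependent} if it has a dependency graph of maximum degree at most $w$ and is invariant under $y\mapsto-y$. Its \emph{correlation matrix} is $C=(\E_QYY^{\mathsf T})^\circ$. Given a symmetric matrix $W$ with zero diagonal, define the \emph{excess} of a sign vector $y$ by
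\[
\ex_{W,C}(y)=y^{\mathsf T}(W-C)y-\tr\big((W-C)C\big).
\]
This is a quadratic form minus its $Q$-mean. Adding a diagonal matrix to that form does not change the excess.

Let $G$ have adjacency matrix $A$ and maximum degree at most $w$, and let $1\le b\le w$. We use the parameters
\begin{equation}\label{scale}
W=bA,\quad \beta=b\theta^2,\quad\lambda_0=\artanh\theta,\quad t=\theta+z\theta^3,\quad D_z=\tfrac12(1-t),
\end{equation}
with $\theta>0$. For a correlation matrix $C$, put
\begin{gather*}
\phi_C=\tfrac1N\tr\big(\tfrac12CW-\tfrac14C^2\big),\qquad
\nu_C=\tfrac1N\tr\big(CW-C^2\big),\\
\omega_C=\tfrac1N\tr\big(\tfrac12CW^2-\tfrac12C^2W+\tfrac13C^3\big),\\
\Phi_C(z)=\lambda_0t-\log\cosh\lambda_0-\theta^4\phi_C+\theta^6\big[\tfrac12(z-\nu_C)^2-\omega_C\big].
\end{gather*}

\begin{theorem}\label{aep}
Let $X$ be the Ising source on $G$, let $Q$ be $w$-dependent with correlation matrix $C$, and let $Q'$ be any law on $\{\pm1\}^N$. Suppose that $|z|\le z_0$ and that $\theta>0$ is small enough in terms of $w$ and $z_0$. Then, with probability tending to one as $N\to\infty$,
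\begin{align}
-\tfrac1N\log Q\big(B(X,D_z)\big)&\le\Phi_C(z)+O(\theta^8),\label{direct}\\
-\tfrac1N\log Q'\big(B(X,D_z)\cap\{\ex_{W,C}\le0\}\big)&\ge\Phi_C(z)-O(\theta^8).\label{converse}
\end{align}
The implied constants depend only on $w$ and $z_0$. For fixed $\theta$, the convergence is uniform in $G,Q,Q'$ and $z$.
\end{theorem}

Thus $Q$ is optimal, up to $O(\theta^8)$, against all codebooks supported on $\{\ex_{W,C}\le0\}$. We shall cover the whole cube by two such sets.

\begin{theorem}\label{phases}
For all $d$ and $\tau>0$, there are $k$ and $1\le b\le w$ with the following property. Every sufficiently large graph $K$ with $n$ vertices, maximum degree at most $d$ and $\tw(K)\ge\tau n$ has a $k$-thickening $G$ of maximum degree at most $w$ that carries two $w$-dependent laws $Q_1,Q_2$ whose correlation matrices satisfy, for $W=bA$ and $N=kn$:
\begin{itemize}
\item[(P1)] $\min_{i=1,2}\ex_{W,C_i}(y)\le0$ for every sign vector $y$;
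\item[(P2)] $\tr(W-C_1)^2=\tr(W-C_2)^2$;
\item[(P3)] $\tr C_1^2-\tr C_2^2\ge N/w$.
\end{itemize}
\end{theorem}

By (P2), the two codebooks tie at order $\theta^4$. By (P3), their rate curves have different slopes where they cross.

We need two standard lemmas. The first passes from balls to codes. In it, $D\le1$ and $R_*$ may vary along the sequence of sources.

\begin{lemma}\label{codes}
Fix $\eps>0$. If $\P\{Q(B(X,D))\ge e^{-NR_*}\}\to1$ for some sequence of laws $Q$, then eventually $\Rop(D+\eps)\le R_*+\eps$. If this probability tends to zero for every sequence of laws, then eventually $\Rop(D-\eps)\ge R_*$.
\end{lemma}

\begin{proof}
In the first case, $\lfloor e^{N(R_*+\eps)}\rfloor$ independent samples from $Q$ meet $B(X,D)$ with probability $1-o(1)$. In the second, note that a code of mean distortion at most $D-\eps$ meets $B(X,D)$ with probability at least $\eps$, and take $Q$ uniform on the code.
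\end{proof}

The second makes our expansions uniform in $N$. Its proof is Dobrushin's induction \cite{Do96}.

\begin{lemma}\label{analytic}
Let $\zeta_1,\dots,\zeta_m$ be complex random variables with a dependency graph of maximum degree at most $d$, where $d\ge1$. Suppose that they depend analytically on some parameters, and that $|\zeta_j|\le\eps_d:=(3d^22^{d+1})^{-1}$. Then $\E\prod_j(1+\zeta_j)$ has an analytic logarithm of modulus at most $m$, which vanishes when all the $\zeta_j$ do.
\end{lemma}

\begin{proof}
Put $Z_S=\E\prod_{j\in S}(1+\zeta_j)$. We show by induction on $|S|$ that $|Z_S/Z_{S\setminus j}-1|\le\frac12$ for $j\in S$. Expand the product and separate the connected component containing $j$. This gives
\[
Z_S=Z_{S\setminus j}+\sum_{\substack{j\in T\subset S\\T\text{ connected}}}\E\Big[\prod_{i\in T}\zeta_i\Big]Z_{S\setminus\overline T},
\]
where $\overline T$ consists of $T$ and its neighbours. There are at most $d^{2r}$ such sets $T$ of size $r$. For each of them, the induction hypothesis gives $|Z_{S\setminus\overline T}/Z_{S\setminus j}|\le2^{(d+1)r}$. The claim follows from $\sum_{r\ge1}3^{-r}=\frac12$. Now add the principal logarithms of $m$ successive ratios.
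\end{proof}

\section{Proofs of Theorems \ref{main}, \ref{sharp}, \ref{aep} and \ref{phases}}

\subsection{Proof of Theorem \ref{aep}}
Call a function on $\{\pm1\}^N$ \emph{local} if it is a sum of $O(N)$ terms of size $O(1)$, where each term involves $O(1)$ coordinates and each coordinate occurs in $O(1)$ terms. For local $g,g'$ and any product law, Lemma~\ref{analytic} shows that $\log\E e^{\zeta g+\zeta'g'}$ is analytic and $O(N)$ for $(\zeta,\zeta')$ in a fixed polydisc. By Cauchy's estimates, its Taylor coefficients of any fixed order are $O(N)$, and its Taylor remainders obey the corresponding bounds.

For symmetric $M$ with zero diagonal, write $q_M(x)=\frac12x^{\mathsf T}Mx$. Let $\E_0$ denote expectation under the uniform law. Then
\begin{equation}\label{moments}
\E_0q_M=0,\qquad\E_0[q_Mq_{M'}]=\tfrac12\tr MM',\qquad\E_0[q_Mq_{M'}q_{M''}]=\tr MM'M''.
\end{equation}
Put $J=\beta A=\theta^2W$ and $Z=\E_0e^{q_J}$. The source has density $e^{q_J}/Z$ with respect to the uniform law. Hence, for local $g$, we have $\Var g(X)=O(N)$ and
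\begin{equation}\label{source}
\E g(X)=\E_0g+\E_0[gq_J]+\tfrac12\E_0[(g-\E_0g)q_J^2]+O(\theta^6N).
\end{equation}
The second and third terms are $O(\theta^2N)$ and $O(\theta^4N)$, respectively.

Let $\lambda=\lambda_0+r\theta^3$, where $|r-(z-\nu_C)|\le1$. Put
\[
s=\tanh^2\lambda=\theta^2+2r\theta^4+O(\theta^6),\qquad S=sC,
\]
and define
\[
\psi(\lambda)=\log\cosh\lambda+\tfrac1N\tr\big(\tfrac12SJ-\tfrac14S^2+\tfrac12SJ^2-\tfrac12S^2J+\tfrac13S^3\big).
\]
Taylor expansion gives
\[
\psi(\lambda)=\log\cosh\lambda_0+\theta^4(r+\phi_C)+\theta^6(\tfrac12r^2+r\nu_C+\omega_C)+O(\theta^8).
\]
Since $\lambda t=\lambda_0t+r\theta^4+rz\theta^6$, it follows that
\begin{equation}\label{legendre}
\lambda t-\psi(\lambda)=\Phi_C(z)-\tfrac12\theta^6(r-z+\nu_C)^2+O(\theta^8).
\end{equation}

\emph{Proof of \eqref{direct}.}
By Lemma~\ref{analytic}, the function $\log\E_Q\prod_v(1+\zeta_vY_v)$ is analytic and $O(N)$ on a polydisc of fixed radius. It is even, and it is additive over sets of variables that have no edge between them in the dependency graph. Thus only monomials of even degree and connected support occur in its Taylor series. Its coefficients of degree at most six are bounded, since they are fixed polynomials in moments of $Y$. Taking $\zeta_v=x_v\tanh\lambda$, we get, uniformly in $x$,
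\begin{align*}
\Psi_x(\lambda)&:=\log\E_Qe^{\lambda\ip xY}\\
&=N\log\cosh\lambda+sl_1(x)+s^2l_2(x)+s^3l_3(x)+O(\theta^8N),
\end{align*}
where $l_1,l_2,l_3$ are local. Cauchy's estimate also gives $\Psi_x''(\lambda)=O(N)$.

Write $e_j(x)=\sum_{|T|=j}\E_Q[\prod_{v\in T}x_vY_v]$. Then $e_2=q_C$ and
\[
l_1=e_2,\qquad l_2=e_4-\tfrac12e_2^2,\qquad l_3=e_6-e_2e_4+\tfrac13e_2^3.
\]
Under $\E_0$, both $e_4$ and $e_6$ are orthogonal to polynomials of degree at most two. So \eqref{moments} and \eqref{source} give
\begin{align*}
\E l_1(X)&=\tfrac12\tr CJ+\tfrac12\tr CJ^2+O(\theta^6N),\\
\E l_2(X)&=-\tfrac14\tr C^2-\tfrac12\tr C^2J+O(\theta^4N),\\
\E l_3(X)&=\tfrac13\tr C^3+O(\theta^2N).
\end{align*}
Apply Chebyshev's inequality to these three variables. For $x$ in a set of probability $1-o(1)$, we obtain $\Psi_x(\lambda)=N\psi(\lambda)+O(\theta^8N)$ throughout our range of $\lambda$.

Fix such an $x$. For small $\theta$ and large $N$, \eqref{legendre} shows that $\lambda(Nt+N^{2/3})-\Psi_x(\lambda)$ attains its maximum over the range at an interior point. At that point, tilt $Q$ by $e^{\lambda\ip xy}$. Under the tilted law, $\ip xY$ has mean $Nt+N^{2/3}$ and variance $O(N)$. It therefore lies in $[Nt,Nt+2N^{2/3}]$ with probability at least $\frac12$. Undoing the tilt,
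\[
Q(B(x,D_z))\ge\tfrac12\exp\big(\Psi_x(\lambda)-\lambda Nt-2\lambda N^{2/3}\big).
\]
Together with \eqref{legendre}, this proves \eqref{direct}.

\emph{Proof of \eqref{converse}.}
We construct a test function of the kind used in the dual formula for $R(D)$; see \cite{Be71}. Take $r=z-\nu_C$, and put
\[
T=\theta^2(W-C),\qquad M=T-(T^2)^\circ,\qquad f=q_M-q_J-\E[q_M(X)-q_J(X)].
\]
These matrices have $O(1)$ nonzero entries per row, and $T=J-S+O(\theta^4)$ entrywise.

Let $\E_y$ refer to independent signs $x_v$ with means $y_v\tanh\lambda$. Under this law, the first three cumulants of $q_M$ are
\[
sq_M(y),\qquad\tfrac12\tr M^2+2s\,q_{(M^2)^\circ}(y)+O(\theta^8N),\qquad\tr M^3+O(\theta^8N).
\]
For the second, note that $x_ux_v$ has variance $1-s^2$, and that its covariance with $x_vx_{u'}$ is $(s-s^2)y_uy_{u'}$ for distinct $u,v,u'$. The third is a sum of $O(N)$ terms, each being $O(\theta^6)$ times a fixed even polynomial in $\tanh\lambda$. Its value for unbiased signs is given by \eqref{moments}. By the choice of $M$, the terms involving $(T^2)^\circ$ and $y$ cancel, so
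\[
\log\E_ye^{q_M}=sq_T(y)+\tfrac14\tr M^2+\tfrac16\tr T^3+O(\theta^8N)
\]
uniformly in $y$. Up to errors $O(\theta^8N)$, we also have
\[
\E q_M(X)=\tfrac12\tr MJ+\tfrac12\tr TJ^2,\qquad\E q_J(X)-\log Z=\tfrac14\tr J^2+\tfrac13\tr J^3.
\]
Therefore
\begin{align*}
&\log\E e^{\lambda\ip Xy+f(X)}-N\log\cosh\lambda\\
&\quad=\log\E_ye^{q_M}-\E q_M(X)+\E q_J(X)-\log Z\\
&\quad=sq_T(y)+\tfrac14\tr(J-M)^2+\tr\big(\tfrac16T^3-\tfrac12TJ^2+\tfrac13J^3\big)+O(\theta^8N).
\end{align*}
If $\ex_{W,C}(y)\le0$, then $sq_T(y)\le\frac12\tr TS$. The matrix $J-M-S=J-S-T+(T^2)^\circ$ has entries $O(\theta^4)$, so
\[
\tfrac14\tr(J-M)^2=\tr\big(\tfrac12SJ-\tfrac14S^2-\tfrac12ST+\tfrac12ST^2\big)+O(\theta^8N).
\]
Finally, substituting $T=J-S+O(\theta^4)$ gives
\[
\tr\big(\tfrac12ST^2+\tfrac16T^3-\tfrac12TJ^2+\tfrac13J^3\big)
=\tr\big(\tfrac12SJ^2-\tfrac12S^2J+\tfrac13S^3\big)+O(\theta^8N).
\]
We have shown that
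\[
\log\E e^{\lambda\ip Xy+f(X)}\le N\psi(\lambda)+O(\theta^8N)\qquad\text{whenever }\ex_{W,C}(y)\le0.
\]
Sum against $Q'$, using $\ip Xy\ge Nt$ on the ball. By \eqref{legendre},
\[
\E\Big[e^{f(X)}Q'\big(B(X,D_z)\cap\{\ex_{W,C}\le0\}\big)\Big]\le e^{-N\Phi_C(z)+O(\theta^8N)}.
\]
Since $f(X)$ has mean zero and variance $O(N)$, the inequalities of Markov and Chebyshev give \eqref{converse}.\qed

\subsection{Proof of Theorem \ref{phases}}
All constants depend only on $d$ and $\tau$. We first obtain (P1)--(P3) for a signed matrix $W$. We then make $W$ nonnegative, and finally turn it into a multiple of an adjacency matrix.

\medskip\noindent{\bf Step 1: an expanding subgraph.}
This argument is standard; compare \cite{BPTW}. Choose $h>0$ with $h(1+\log_2(2/\tau))<\tau/2$. Start from the trivial partition of $V(K)$. Whenever a part with more than $\tau n/2$ vertices has a cut with fewer edges than $h$ times the size of its smaller side, split the part along that cut.

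Each vertex lies on the smaller side at most $1+\log_2(2/\tau)$ times, so fewer than $\tau n/2$ edges are cut. If all final parts had at most $\tau n/2$ vertices, deleting an endpoint of each cut edge would show that $\tw(K)<\tau n$. Hence $K$ has an induced subgraph $K'$ with $n'>\tau n/2$ vertices in which every set $T$ of size at most $n'/2$ has at least $h|T|$ boundary edges.

\medskip\noindent{\bf Step 2: two phases with signed weights.}
Replace each edge of $K'$ by three paths of length two. This gives a bipartite graph $\Gamma$ whose sides are $V_1=V(K')$ and the set $V_2$ of midpoints. Its degrees satisfy $3\le d_a\le3d$ on $V_1$ and $d_a=2$ on $V_2$. Let $m\ge3n'$ be its number of edges.

Put $U=E(\Gamma)\times\{1,2\}$, and let $\delta_{e,1},\delta_{e,2}$ be the coordinate vectors of $\mathbb R^U$. For an endpoint $a$ of an edge $e$, set
\[
v_{e,a}=\begin{cases}\delta_{e,1}+\delta_{e,2},&a\in V_1,\\ \delta_{e,1}-\delta_{e,2},&a\in V_2,\end{cases}
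\qquad v_a=\sum_{e\ni a}v_{e,a}.
\]
Let $F$ be the graph on $U$ joining distinct points whose edges have a common endpoint. Let $Q_i$ be the law of the sign vector $\sum_{a\in V_i}\eps_av_a$, where the $\eps_a$ are independent fair signs. It has dependency graph $F$ and second moment matrix $\Sigma_i=\sum_{a\in V_i}v_av_a^{\mathsf T}$. Thus $C_i=\Sigma_i^\circ$ and
\begin{equation}\label{gap}
\tr C_1^2-\tr C_2^2=4\sum_{a\in V_1}d_a^2-4\sum_{a\in V_2}d_a^2\ge4m.
\end{equation}
For an integer $\kappa$ to be chosen, define
\[
\Pi=\sum_{a\in V_1\cup V_2}\Big(d_a\sum_{e\ni a}v_{e,a}v_{e,a}^{\mathsf T}-v_av_a^{\mathsf T}\Big),\qquad
W=\big(\tfrac12(\Sigma_1+\Sigma_2)-\kappa\Pi\big)^\circ.
\]

Fix $\sigma\in\{\pm1\}^U$. Each edge $e$ has exactly one endpoint $a$ with $v_{e,a}\cdot\sigma\ne0$, and we say that $e$ \emph{selects} $a$. Let $k_a$ be the number of edges selecting $a$, and let $m_i=\sum_{a\in V_i}k_a$. Since $|v_a\cdot\sigma|\le2k_a$,
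\[
p_i:=\sum_{a\in V_i}\big(4d_ak_a-(v_a\cdot\sigma)^2\big)\ge4\sum_{a\in V_i}k_a(d_a-k_a).
\]
We have $\sigma^{\mathsf T}\Pi\sigma=p_1+p_2$, which vanishes on the supports of $Q_1$ and $Q_2$. Hence $\tr\Pi\Sigma_i=0$. The matrices $\Sigma_i$ have the same diagonal, so
\[
\tr(W-C_1)^2-\tr(W-C_2)^2=2\kappa\tr\Pi(\Sigma_1-\Sigma_2)=0.
\]
This is (P2).

Call $a$ \emph{mixed} if $0<k_a<d_a$, and let $\mu$ be the number of mixed vertices. Then $p_1+p_2\ge4\mu$. Let $T_i$ be the set of vertices in $V_1$ all of whose edges select their endpoint in $V_i$. For some $i$ we have $|T_i|\le n'/2$. An edge of $K'$ leaving $T_i$ either ends at a mixed vertex or has mixed midpoints, so $h|T_i|\le d\mu$. It follows that
\[
\min(m_1,m_2)\le3d(|T_i|+\mu)\le3d(d/h+1)\mu.
\]
On the other hand,
\begin{align*}
\ex_{W,C_1}(\sigma)&=\tfrac12\sum_{a\in V_2}(v_a\cdot\sigma)^2+2\sum_{a\in V_1}d_a(d_a-k_a)+\tfrac12p_1-\kappa(p_1+p_2)\\
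&\le12d\,m_2-4(\kappa-\tfrac12)\mu.
\end{align*}
The same bound holds with the indices $1$ and $2$ exchanged. So (P1) holds once $\kappa\ge9d^2(d/h+1)+1$.

\medskip\noindent{\bf Step 3: nonnegative weights.}
We hide each sign in a signed sum over a block of nearly equal signs. The encoding is enforced by the fact that the square of an odd integer is at least one, as in the hypermetric inequalities \cite{DL97}.

Let $\ell=2j+1$, with $j$ to be chosen. Let $\chi\in\mathbb R^\ell$ have $j+1$ entries $1/\ell$ and $j$ entries $-1/\ell$; call these the positive and negative coordinates. Given signs $\sigma$ and $g$, form a random $\xi\in\{\pm1\}^\ell$ from the constant vector $(g,\dots,g)$ as follows.
\begin{itemize}
\item If $\sigma=-g$, flip one uniformly chosen positive coordinate.
\item If $\sigma=g$, then with probability $j/\ell$ flip one uniformly chosen coordinate of each kind, and otherwise do nothing.
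\end{itemize}
We always have $\ell\,\chi\cdot\xi=\sigma$. In the two cases, a positive coordinate is flipped with probabilities $1/(j+1)$ and $j/(\ell(j+1))$, which differ by $1/\ell$. For a negative coordinate the probabilities are $0$ and $1/\ell$. Hence
\[
\E[\xi\mid\sigma,g]=g\alpha+\sigma\chi
\]
for a fixed vector $\alpha$ with $\alpha\cdot\chi=0$ and all entries at least $1-2/(j+1)$. For independent fair $\sigma$ and $g$, all entries of $\Theta=\E\xi\xi^{\mathsf T}$ are at least $1-4/(j+1)$.

Place independent fair signs on $U$. Independently for each $u\in U$, let $g_u$ copy the sign at a uniform point of the closed $F$-neighbourhood of $u$. Then $\gamma_{uv}=\E g_ug_v$ is nonnegative. It is bounded away from zero on the edges of $F$, and it vanishes at $F$-distance greater than two.

Take $\sigma\sim Q_i$ independent of $g$, and form blocks $\xi_u$ from $(\sigma_u,g_u)$ using independent randomness. The resulting law $Q_i'$ is symmetric, and joining blocks at $F$-distance at most two gives a dependency graph for it. Its correlation matrix $C_i'$ has diagonal blocks $\Theta^\circ$ and off-diagonal blocks
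\[
\gamma_{uv}\alpha\alpha^{\mathsf T}+(C_i)_{uv}\chi\chi^{\mathsf T}.
\]
Let $\kappa'$ be an integer bounding the absolute row sums of $W-C_1$ and $W-C_2$. Define $W'$ to have diagonal blocks $(\Theta-\kappa'\chi\chi^{\mathsf T})^\circ$ and off-diagonal blocks
\[
\gamma_{uv}\alpha\alpha^{\mathsf T}+W_{uv}\chi\chi^{\mathsf T}.
\]
The matrix $W$ has bounded entries and is supported on $F$. So all entries of $W'$ are nonnegative if $j$ is a sufficiently large constant. They lie in a fixed finite set of rationals.

Since $\alpha\cdot\chi=0$ and $|\chi|^2=1/\ell$, the quantities
\[
\tr(C_i')^2-\ell^{-2}\tr C_i^2\qquad\text{and}\qquad\tr W'C_i'-\ell^{-2}\tr WC_i
\]
do not depend on $i$. Thus (P2) persists, and the difference in \eqref{gap} is multiplied by $\ell^{-2}$.

Now let $(\xi_u)$ be arbitrary blocks of signs. The numbers $o_u=\ell\,\chi\cdot\xi_u$ are odd integers. Let $\sigma_u$ be their signs, and put $T=W-C_i$. Then
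\[
o^{\mathsf T}To-\sigma^{\mathsf T}T\sigma\le\sum_{u,v}|T_{uv}|\,(|o_uo_v|-1)\le\kappa'\sum_u(o_u^2-1).
\]
Because $W'-C_i'=((T-\kappa'I)\otimes\chi\chi^{\mathsf T})^\circ$, we obtain
\[
\ell^2\ex_{W',C_i'}(\xi)=o^{\mathsf T}To-\kappa'\sum_u(o_u^2-1)-\tr TC_i\le\ex_{W,C_i}(\sigma).
\]
The vector $\sigma$ does not depend on $i$, so (P1) persists.

\medskip\noindent{\bf Step 4: a single coupling constant.}
Let $\kappa''$ be an integer bounding the absolute row sums of $W'$, $W'-C_1'$ and $W'-C_2'$, and put $b=4\kappa''+1$. Choose a constant integer $L\ge1$ for which all the numbers $LW'_{pp'}/b$ are integers. Replace each index $p$ of $W'$ by a clique on $L$ vertices. Join the cliques $p$ and $p'$ by a regular bipartite graph of degree $LW'_{pp'}/b$. Let $A$ be the adjacency matrix of the resulting graph.

Let $Q_i''$ be obtained by copying each coordinate of a sample from $Q_i'$ to its whole clique, and let $C_i''$ be its correlation matrix. The quantities
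\[
\tr(C_i'')^2-L^2\tr(C_i')^2\qquad\text{and}\qquad\tr(bAC_i'')-L^2\tr W'C_i'
\]
do not depend on $i$. So (P2) persists, and the difference in \eqref{gap} gains a factor $L^2$.

Let $\mathbf J$ be the $L\times L$ matrix of ones, and write
\[
bA=W'\otimes\mathbf J+bI\otimes\mathbf J^\circ+E.
\]
Every block of $E$ has zero row and column sums, and $\|E\|\le2L\kappa''$. For a sign vector $y$, let $\bar y_p$ be its mean on clique $p$. Let $\xi_p$ be the sign of $\bar y_p$, with ties broken arbitrarily, and put $\eta=\sum_p(1-\bar y_p^2)$.

The part of $y$ orthogonal to the vectors that are constant on cliques has squared norm $L\eta$. Hence $y^{\mathsf T}Ey\le2L^2\kappa''\eta$. For $T=W'-C_i'$, we also have
\[
|\bar y^{\mathsf T}T\bar y-\xi^{\mathsf T}T\xi|\le2\kappa''\sum_p|\bar y_p-\xi_p|\le2\kappa''\eta.
\]
Consequently,
\begin{align*}
\ex_{bA,C_i''}(y)&=L^2\big(\bar y^{\mathsf T}T\bar y-\tr TC_i'\big)+y^{\mathsf T}Ey-(b-1)L^2\eta\\
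&\le L^2\ex_{W',C_i'}(\xi),
\end{align*}
and (P1) persists.

It remains to place this graph over $K$. Put all vertices derived from an edge $e$ of $\Gamma$ over the endpoint of $e$ in $V_1$. Each closed $F$-neighbourhood lies over the two ends of a single edge of $K$. Since $W'$ only joins blocks in a common closed $F$-neighbourhood, adjacent vertices lie over equal or adjacent vertices of $K$.

Add isolated vertices until there are exactly $k=6d\ell L$ vertices over each vertex of $K$. Give them independent fair signs under both laws. This affects neither the traces nor the excesses. The difference in (P3) is at least $4mL^2/\ell^2$, and $m\ge\tau n$. So a sufficiently large constant $w$ meets all the requirements.\qed

\subsection{Proof of Theorem \ref{main}}
(i) We use a standard separator property. For each integer $j\ge1$, one can delete at most $j(\tw(K)+1)$ vertices from an $n$-vertex graph $K$ so that all remaining components have at most $n/j$ vertices. (Root an optimal tree decomposition, and repeatedly cut at a lowest bag whose subtree contains more than $n/j$ remaining vertices.) Hence there is a set $V_0$ of $o(n)$ vertices whose removal from $K_n$ leaves components $V_1,V_2,\dots$ with $\max_j|V_j|=o(n)$.

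Let $P'$ be the law of the source conditioned on the most likely value of $X_{V_0}$. Then $H(P'\,\|\,P)=O(|V_0|)=o(n)$. By \eqref{T}, we can couple $X'\sim P'$ with $X$ so that they disagree at $o(n)$ sites on average. As the degrees are bounded,
\begin{equation}\label{close}
\E\max_y|\rho(X,y)-\rho(X',y)|=o(1).
\end{equation}

We may assume that $R(D)<\infty$. Let $Y$ attain $R(D)$ and be conditionally independent of $X'$ given $X$. The restrictions $X'_{V_j}$ are independent by the Markov property, so
\[
\sum_{j\ge1}I(X'_{V_j};Y_{V_j})\le I(X';Y)\le nR(D).
\]
Let $Y'$ be constant on $V_0$. Generate its other parts so that the pairs $(X'_{V_j},Y'_{V_j})$ are independent and have the laws of $(X'_{V_j},Y_{V_j})$. All but $o(n)$ of the terms $\rho_v$ involve a single $V_j$ with $j\ge1$. Since $\sum_j|V_j|^2=o(n^2)$, Chebyshev's inequality gives $\rho(X',Y')\le D+o(1)$ with probability $1-o(1)$.

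The information density of $(X',Y')$ is a sum of independent terms $i_j$. For $u\ge0$ we have $\P\{i_j<-u\}\le e^{-u}$ and $\P\{i_j>|V_j|\log|\mathcal X|+u\}\le e^{-u}$, where $\mathcal X$ is the source alphabet. Thus $\Var i_j=O(|V_j|^2)$, and $\sum_ji_j\le nR(D)+o(n)$ with probability $1-o(1)$.

Let $Q$ be the law of $Y'$. Changing measure from the conditional law of $Y'$ to $Q$, we find that
\[
Q\big(B(X',D+o(1))\big)\ge e^{-nR(D)-o(n)}
\]
with probability $1-o(1)$. Lemma~\ref{codes} provides the required codes for $X'$, and \eqref{close} transfers them to $X$.

\medskip
(ii) Take $G_n$, $b$, $Q_1$ and $Q_2$ from Theorem~\ref{phases}, and use the parameters \eqref{scale}. Write $\phi_i,\nu_i,\omega_i,\Phi_i$ for the quantities attached to $C_i$.

By (P1), the two sets $\{\ex_{W,C_i}\le0\}$ cover the cube. So for bounded $z$, \eqref{converse} shows that every law $Q$ satisfies
\begin{equation}\label{allQ}
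-\tfrac1N\log Q(B(X,D_z))\ge\min_i\Phi_i(z)-O(\theta^8)
\end{equation}
with probability $1-o(1)$. By \eqref{direct}, one of $Q_1,Q_2$ attains this bound up to $O(\theta^8)$. Apply Lemma~\ref{codes} with $\eps=\theta^8$. A change of $\theta^8$ in the distortion changes $\Phi_i$ by $O(\theta^9)$. Hence, for large $n$,
\begin{equation}\label{exact}
\Rop(D_z)=\min\{\Phi_1(z),\Phi_2(z)\}+O(\theta^8).
\end{equation}

Property (P2) gives $\phi_1=\phi_2$. Since $\nu_i=2\phi_i-\frac1{2N}\tr C_i^2$, property (P3) gives
\[
\delta:=\tfrac12(\nu_2-\nu_1)\ge\frac1{4w}.
\]
The functions $\Phi_1$ and $\Phi_2$ therefore cross at
\[
z_*=\frac{\nu_1+\nu_2}2+\frac{\omega_1-\omega_2}{2\delta}.
\]
Both $z_*$ and $\delta$ are bounded in terms of $w$, so \eqref{allQ} and \eqref{exact} apply for $|z-z_*|\le\delta$, with constants depending only on $w$. For some affine function $\mathcal L$,
\[
\min_i\Phi_i(z)=\mathcal L(z)+\tfrac12\theta^6\big(|z-z_*|-\delta\big)^2.
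\]

By \eqref{exact}, the chord of $\Rop$ between $D_{z_*-\delta}$ and $D_{z_*+\delta}$ equals $\mathcal L+O(\theta^8)$. The function $R$ lies below this chord, because it is convex and $R\le\Rop$. For $|z-z_*|\le\delta/2$, the right sides of \eqref{allQ} and \eqref{exact} exceed the chord by at least
\[
\tfrac18\delta^2\theta^6-O(\theta^8).
\]
These values of $z$ correspond to an interval $\mathcal D_n$ of length $\delta\theta^3/2$. Since $\theta^2=\beta/b$, all the assertions follow when $c$ and $\beta_0$ are small enough.

Finally, if $\tw(K_n)$ is not $o(n)$, then (ii) applies along a subsequence. Fix $\beta$ so small that these Ising sources are concentrated. The lengths of the intervals $\mathcal D_n$ are bounded below, so some $D>0$ lies in infinitely many of them. By \eqref{cont}, Shannon's theorem fails.\qed

\subsection{Proof of Theorem \ref{sharp}}
Put $t=1-2D$, $\eta=\Delta\beta$ and $\delta=2\eta^{3/2}$. For $0\le r<1$, let $\iota(r)=\max_\lambda[\lambda r-\log\cosh\lambda]$. Let $Q$ be the law of a reproduction attaining $R(D)$, and define
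\[
\Lambda(\theta)=\frac1N\,\E\log\sum_yQ(y)\prod_v(1+\theta X_vy_v),\qquad0\le\theta<1.
\]
Apply the variational formula for relative entropy, given $X=x$, to the function $\sum_v\log(1+tx_vy_v)$. After averaging over $X$, this yields
\begin{equation}\label{lower}
R(D)\ge\iota(t)-\Lambda(t).
\end{equation}

\emph{The bound $\Lambda'\le\delta$.}
Let $\mu_v$ be the mean of $y_v$ under $Q$ tilted by $\prod_{u\ne v}(1+\theta X_uy_u)$. Let $p_v=\tanh(\beta\sum_{u\sim v}X_u)$ be the conditional mean of $X_v$ given the other spins, so that $|p_v|\le\eta$. Then
\begin{equation}\label{deriv}
N\Lambda'(\theta)=\sum_v\E\frac{X_v\mu_v}{1+\theta X_v\mu_v}=\sum_v\E\frac{\mu_v(p_v-\theta\mu_v)}{1-\theta^2\mu_v^2}.
\end{equation}
For $|p|\le1$ and real $m$, we have $2m(p-m)\le p^2(1-m^2)$. Taking $m=\theta\mu_v$ gives $\Lambda'(\theta)\le\eta^2/(2\theta)$. This is at most $\delta$ when $\theta\ge\sqrt\eta$.

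For smaller $\theta$, the first sum in \eqref{deriv} is at most $\sum_v\E[X_v\mu_v]=\sum_v\E[p_v\mu_v]$. For $u\sim v$, write $\mu_v=a+a'X_u$, where $a$ and $a'$ do not depend on $X_u$. Clearly $|a|\le1$. Let $[\,\cdot\,]$ denote expectation under $Q$ tilted by the factors at all sites other than $u$ and $v$. Then
\[
|a'|=\theta\,\frac{\big|[y_uy_v]-[y_u][y_v]\big|}{1-\theta^2[y_u]^2}\le\theta,
\]
because the covariance has modulus at most $1-[y_u]^2$. Hence $\E[X_u\mu_v]=\E[p_ua+a']\le\eta+\theta$. Since $|p_v-\beta\sum_{u\sim v}X_u|\le\eta^3/3$, we get
\[
\Lambda'(\theta)\le\eta(\eta+\theta)+\eta^3/3\le\delta\qquad\text{for }\theta\le\sqrt\eta,
\]
where the last step uses $\eta\le\frac12$.

\emph{A coarse codebook.}
Fix $\eps>0$, and put $\theta=\max(t-\delta-2\eps,0)$ and $\lambda=\artanh\theta$. Suppose first that $\theta>0$. With $\Psi_x(\lambda)=\log\sum_yQ(y)e^{\lambda\ip xy}$, the bound on $\Lambda'$ gives
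\[
\E[\Psi_X(\lambda+\eps)-\Psi_X(\lambda)]\le N\eps(\theta+\eps+\delta)=N\eps(t-\eps).
\]
Both $\Psi_x(\lambda)$ and $\Psi_x(\lambda+\eps)$ change by $O(1)$ under a spin flip. So, with probability $1-o(1)$, they are within $o(N)$ of their means at $x=X$. For such $x$, Chernoff's bound shows that $Q$ tilted by $e^{\lambda\ip xy}$ gives mass at most $e^{-N\eps^2+o(N)}$ to $\{\ip xy>Nt\}$. Therefore
\begin{equation}\label{coarse}
\sum_{y:\,\ip xy\le Nt}Q(y)\prod_v(1+\theta x_vy_v)\ge e^{N\Lambda(\theta)-o(N)}.
\end{equation}

\emph{Refinement.}
We add noise to the codewords, as in the successive refinement of a binary source \cite{EC91}. Draw $y$ from $Q$, and independently draw $r$ uniformly from $[0,t]\cap N^{-1}\mathbb Z$. Flip each coordinate of $y$ independently with probability $(1-r/t)/2$. Call the result $y'$ and its law $Q'$.

Fix $x,y$ with $\ip xy\le Nt$, and condition on $r=\max(\ip xy/N,0)$. This event has probability at least $1/(N+1)$. Tilt the conditional law of $y'$ by the density
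\[
\prod_v\frac{1+tx_vy_v'}{1+rx_vy_v}.
\]
Under the tilted law the coordinates are independent, and $\ip x{y'}$ has mean
\[
\sum_v\frac{t+(r/t)x_vy_v}{1+rx_vy_v}=Nt.
\]
So $|\ip x{y'}-Nt|\le2\sqrt N$ with tilted probability at least $\frac34$. On this event the density equals $e^{N\iota(t)-N\iota(r)+o(N)}$. The untilted probability of the event is therefore at least
\[
e^{-N\iota(t)+N\iota(r)-o(N)}\ge e^{-N\iota(t)-o(N)}\prod_v(1+\theta x_vy_v).
\]
Summing over $y$ and using \eqref{coarse}, we obtain, with probability $1-o(1)$,
\[
Q'\big(B(X,D+N^{-1/2})\big)\ge e^{-N(\iota(t)-\Lambda(\theta))-o(N)}.
\]
This also holds when $\theta=0$, because $y'$ is uniform on the event $r=0$.

Lemma~\ref{codes} and \eqref{cont} now give $\Rop(D)\le\iota(t)-\Lambda(\theta)+o(1)$. By \eqref{lower},
\[
\Rop(D)-R(D)\le\Lambda(t)-\Lambda(\theta)+o(1)\le\delta(\delta+2\eps)+o(1).
\]
Let $\eps\downarrow0$.\qed

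\subsection{Proof of Corollary \ref{random}}
We use two results of Bollob\'as, Janson and Riordan \cite[Theorems 3.1 and 3.9]{BJR}. If $\varrho\le1$, the largest component of $K_n$ has $o(n)$ vertices in probability. If $\varrho>1$, there is $\delta>0$ such that, with probability tending to one, deleting any $\delta n$ vertices and then any $\delta n$ edges leaves a component with at least $\delta n$ vertices.

In the first case, all $k$-thickenings have treewidth $o(n)$ in probability. Every subsequence has a further subsequence on which this holds almost surely. There we apply Theorem~\ref{main}(i), with a maximizing thickening as the network, and then \eqref{cont}.

In the second case, choose $d$ so large that, with probability tending to one, at most $\delta n$ edges meet vertices of degree greater than $d$. Delete these edges. The separator property from the proof of Theorem~\ref{main}(i), with a fixed $j>1/\delta$, shows that the remaining graph has treewidth at least $\delta n/(2j)$ for large $n$. Its thickenings are thickenings of $K_n$ with maximum degree at most $k(d+1)$, and Theorem~\ref{main}(ii) applies.\qed

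\begin{thebibliography}{99}
\bibitem{BG07} J. Barr\'e and B. Gon\c calves. Ensemble inequivalence in random graphs. \emph{Physica A} 386 (2007).
\bibitem{Be71} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{BG99} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163 (1999).
\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31 (2007).
\bibitem{BPTW} J. B\"ottcher, K. P. Pruessmann, A. Taraz and A. W\"urfl. Bandwidth, expansion, treewidth, separators and universality for bounded-degree graphs. \emph{European J. Combin.} 31 (2010).
\bibitem{BS} R. Bustin and O. Shayevitz. On lossy compression of directed graphs. arXiv:2111.13929.
\bibitem{DeA} P. Delgosha and V. Anantharam. Universal lossless compression of graphical data. arXiv:1909.09844.
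\bibitem{DK02} A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. \emph{IEEE Trans. Inform. Theory} 48 (2002).
\bibitem{DL97} M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{Do96} R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. \emph{Amer. Math. Soc. Transl. Ser. 2} 177 (1996).
\bibitem{DA16} K. Doku-Amponsah. Lossy asymptotic equipartition property for networked data structures. arXiv:1609.05252.
\bibitem{EC91} W. H. R. Equitz and T. M. Cover. Successive refinement of information. \emph{IEEE Trans. Inform. Theory} 37 (1991).
\bibitem{GD74} R. M. Gray and L. D. Davisson. Source coding theorems without the ergodic assumption. \emph{IEEE Trans. Inform. Theory} 20 (1974).
\bibitem{HB87} B. Hajek and T. Berger. A decomposition theorem for binary Markov random fields. \emph{Ann. Probab.} 15 (1987).
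\bibitem{Ku03} C. K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.} 239 (2003).
\bibitem{Ma96} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24 (1996).
\bibitem{Ne87} C. M. Newman. Decomposition of binary random fields and zeros of partition functions. \emph{Ann. Probab.} 15 (1987).
\bibitem{Sh59} C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. \emph{IRE Nat. Conv. Rec.}, part 4 (1959).
\bibitem{SV96} Y. Steinberg and S. Verd\'u. Simulation of random processes and rate-distortion theory. \emph{IEEE Trans. Inform. Theory} 42 (1996).
\bibitem{WVCB} M. W. Wafula, P. K. Vippathalla, J. Coon and M.-A. Badiu. Rate-distortion function of the stochastic block model. arXiv:2309.14464.
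\bibitem{YB98} Z. Ye and T. Berger. \emph{Information Measures for Discrete Random Fields}. Science Press, 1998.
\end{thebibliography}

\end{document}
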